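# Finite-Time Blow-Up of the Rank-Based Natural Gradient Flow for Truncated Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling infeasible points turns the search distribution of an evolution strategy into a truncated Gaussian. Akimoto and Shirakawa derived the natural gradient for this family. We ask whether the resulting flow exists for all time when the weights are rank-based, and show that it can fail to do so on the simplest problems. Consider a spherical function with a strictly active linear constraint, and any smooth, convex, nonincreasing and nonconstant weight function; this covers the standard CMA-ES weights at every population size. The flow then ends in finite time from every initial state aligned with the constraint normal, and from all nearby states. The covariance matrix diverges and the probability of a feasible sample vanishes, while the search distribution tends to a nondegenerate exponential–Gaussian law. For non-affine convex weights the same happens on a linear function, from an explicit half of the parameter space. For general monotone weights and smooth convex constraints, we give a criterion for almost immediate blow-up from a well-adapted start. It is sharp for one active constraint, where the critical truncation ratio in dimension $d$ is $\Pr[\chi^2_{d+1}\le d+3]$. Finally, aligned trajectories on the sphere can be continued in the limit family. There they converge linearly, at the rate of the unconstrained sphere in dimension $d+1$.

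## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) [11] draws candidate solutions from a Gaussian distribution and uses their ranking to move its mean vector $m$ and covariance matrix $C$. Its rank-μ update is an instance of information-geometric optimization (IGO) [16], a natural gradient ascent on a family of distributions. For small learning rates the iterates follow a differential equation, the IGO flow. Unconstrained IGO flows are analyzed in [2, 6, 10], and discrete time with a full covariance matrix is treated in [14].

A simple way to handle constraints is to resample infeasible points. Arnold [5] and Chotard, Auger and Hansen [7] studied this strategy on a linear function with a linear constraint. Since resampling truncates the Gaussian, Akimoto and Shirakawa [4] computed the natural gradient of the truncated family on a half-space. With the volume-based weights of [1], they proved linear convergence on a spherical function whose unconstrained minimizer lies on the constraint boundary. They also reported a preliminary experiment in which CMA-type weights drive $m$ into the infeasible region, and they left the role of the weights open.

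An infeasible $m$ is not in itself a failure, because $m$ is not the mean of the truncated distribution. There is, however, a more basic issue. Truncated Gaussians form a non-steep exponential family [8, 15]: as $m$ recedes and $C$ grows, they can approach an exponential distribution while all their moments stay bounded. In statistics, this is why a maximum likelihood estimator may not exist. For optimization it raises a question that we have not found in the literature. *Does the rank-based flow on the truncated family exist for all time, or does selection push it out of the family?*

We show that the usual weights push it out. In Section 2 we formulate the flow and describe how it can end. In Section 3 we prove a sign inequality for convex weights. In Section 4 we deduce finite-time blow-up on a spherical problem, from aligned and nearly aligned states, and show how to continue the aligned trajectories. We also treat a linear problem, with no alignment assumption. In Section 5 we give a local criterion for general weights and constraints. Section 6 summarizes the results and their limits.

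**Notation.** The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\zeta,\zeta_0,\zeta_1,\dots$ are independent standard normal variables. The Gamma distribution with shape $k$ and scale 1 has density $g_k$ and distribution function $F_k$. A dot denotes the time derivative. Point masses count as unimodal.

## 2 IGO Flow for Truncated Gaussian Distributions

**Formulation.** We minimize a nonconstant polynomial $f$ of degree at most two over a closed convex set $\mathrm X\subset\mathbb R^d$ with nonempty interior. Let $\Theta$ be the set of $\theta=(m,C)$ with $C$ positive definite. Write $P_\theta=\mathcal N(m,C)$, and let $\bar P_\theta$ be its truncation to $\mathrm X$, with log-likelihood $\bar l$. Expectations are taken under $\bar P_\theta$. Let $F$ be the distribution function of $f(x)$, and put $W(x)=w(F(f(x)))$. The IGO flow is

$$\dot\theta=\mathbb E[W(x)\,\tilde\nabla\bar l(\theta;x)].\tag{1}$$

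For a half-space, the natural gradient $\tilde\nabla\bar l$ is given by [4, Theorem 1]. The *lifetime* $T\in(0,\infty]$ is the maximal time for which the solution exists in $\Theta$.

**Weight Scheme.** Throughout, $w\in C^2[0,1]$ is nonincreasing and nonconstant. Adding a constant to $w$ does not change (1), so we assume $\int_0^1w=0$. Then $\mathbb E[W]=0$ and $w(1)<0$.

This class covers every finite population. If the $i$th best of $\lambda$ samples receives the weight $w_i$, the expected update is (1) with

$$w(u)=\lambda\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}u^{i-1}(1-u)^{\lambda-i},\tag{2}$$

as in [3]. This polynomial inherits monotonicity and convexity from the sequence $(w_i)$. In particular, the CMA weights $w_i\propto\max(0,\ln\frac{\lambda+1}2-\ln i)$ give a convex $w$ for $\lambda\ge2$, which is not affine for $\lambda\ge3$.

**Natural Gradient.** The density of $\bar P_\theta$ on $\mathrm X$ is proportional to $e^{-Q}$ for a quadratic polynomial $Q$. The scores are the centered polynomials of degree at most two. Let $\Pi$ be the orthogonal projection in $L^2(\bar P_\theta)$ onto the polynomials of degree at most two. Then (1) is equivalent to each of

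$$\dot Q=-\Pi W\ \text{ modulo constants},\qquad \frac{d}{dt}\mathbb E[\phi]=\mathbb E[W\phi]\ \text{ whenever }\deg\phi\le2.\tag{3}$$

The flow therefore commutes with affine changes of coordinates. It depends on $f$ only through the ranking.

We often use the following *continuity principle*. Suppose that densities converge almost everywhere under a common bound $c'e^{-c\|x\|}$, that the ranking functions converge pointwise, and that the limiting ranking function has a continuous law. Then $F$ converges uniformly, so $\mathbb E[W\phi]$ converges for every polynomial $\phi$.

**Boundary of the Family.** Until Section 5, let $\mathrm X=\{\langle x,v\rangle\ge\alpha\}$ with $v=e_1$. Write $x=(\alpha+s,z)$, so that $s\ge0$ is the slack. Completing the square gives

$$Q=as+bs^2+\tfrac12(z-z_0-s\nu)^{\mathrm T}S^{-1}(z-z_0-s\nu),\tag{4}$$

where $b>0$ and $S$ is positive definite. Thus $s$ has density $\pi(s)\propto e^{-as-bs^2}$ on $[0,\infty)$, and $z$ given $s$ is $\mathcal N(z_0+s\nu,S)$. The original parameters satisfy

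$$C_{11}=\frac1{2b},\qquad m_1=\alpha-\frac a{2b},\qquad P_\theta(\mathrm X)=1-\Phi(\beta),\qquad\beta=\frac a{\sqrt{2b}}.\tag{5}$$

Formula (4) also defines a distribution when $b=0$ and $a>0$, with exponential slack. Let $\bar\Theta$ be $\Theta$ together with these points. Near each point of $\bar\Theta$, the densities and their parameter derivatives have an exponentially decaying bound. Differentiation under the integral sign then shows that the vector field (3), written in the coordinates $(a,b,z_0,\nu,S)$, is locally Lipschitz on $\bar\Theta$. We write $\xi=\mathbb E[s]$.

**Proposition 1.** *A solution in $\bar\Theta$ stays in a compact subset of $\bar\Theta$ on every bounded time interval. If a solution in $\Theta$ has lifetime $T<\infty$, it converges as $t\uparrow T$ to a point with $b=0$ and $a>0$. Moreover $C_{11}\to\infty$, $m_1\to-\infty$, and $P_\theta(\mathrm X)\le e^{-c/(T-t)}$ for some $c>0$ and all $t$ near $T$.*

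*Proof.* Let $K=\max|w|$. By (3), $|\dot\xi|\le K\xi$, and $|\frac d{dt}\mathbb E[\phi^2]|\le K\,\mathbb E[\phi^2]$ for every affine $\phi$. So on a bounded time interval the mean of $\bar P_\theta$ is bounded, and $\xi$ and the eigenvalues of the covariance of $\bar P_\theta$ stay in a compact subset of $(0,\infty)$. This confines $z_0$, $\nu$ and $S$, which are the coefficients and the residual covariance of the regression of $z$ on $s$.

Integration by parts gives

$$a+2b\xi=\pi(0),\qquad a\xi+2b\,\mathbb E[s^2]=1.\tag{6}$$

Hence $2b\operatorname{Var}[s]=1-\xi\pi(0)\le1$. It follows that $b$ and $a$ are bounded, and that $a=1/\xi>0$ at any limit point with $b=0$. This proves compactness.

If $T<\infty$, the velocity is therefore bounded and the solution has a limit in $\bar\Theta\setminus\Theta$. In particular $b=O(T-t)$. The remaining claims follow from (5) and the bound $1-\Phi(\beta)\le e^{-\beta^2/2}$ for $\beta\ge0$. ∎

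When $\mathrm X=\mathbb R^d$, the same moment bound controls $m$ and $C$ themselves, so $T=\infty$. Blow-up is thus caused by the truncation.

## 3 Sign of the Natural Gradient for Convex Weights

Let $L_1=s-\xi$ and $L_2$ be the monic orthogonal polynomials of $\pi$ of degrees one and two, and put $h=\mathbb E[L_2^2]$. For a function $\phi$ of $s$ alone, $\frac d{dt}\mathbb E[\phi]=-\operatorname{Cov}(\phi,\dot as+\dot bs^2)$. So (3) gives

$$\dot\xi=\mathbb E[WL_1],\qquad h\,\dot b=-\mathbb E[WL_2].\tag{7}$$

At $b=0$, $L_2$ is the score for testing an exponential against a truncated normal distribution; compare [9]. We measure the distance from the boundary by the scale-free quantity

$$\gamma=b\xi^2.$$

The variable $\hat s=s/\xi$ has mean one and density proportional to $e^{-\hat as-\gamma s^2}$. The mean is strictly decreasing in $\hat a$, so the law of $\hat s$ is determined by $\gamma\in[0,\infty)$ and depends continuously on it.

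The first lemma is where the convexity of $w$ enters.

**Lemma 1.** *Let $w$ be convex. Let $R=R_0+\epsilon\zeta$, where $R_0$ is unimodal and independent of $\zeta$, and $\epsilon>0$. Let $Y$ be independent of $R$, let $F$ be the distribution function of $Y+R$, and put $G(y)=\mathbb E[w(F(y+R))]$. Then*

$$\mathbb E[\psi(Y)G''(Y)]\ge0$$

*for every nonnegative nondecreasing $\psi$ with $\mathbb E[\psi(Y)]<\infty$.*

*Proof.* The convolution of a unimodal law with a log-concave density is unimodal [13]. So $R$ has a smooth unimodal density $r$, with $r$ and $r'$ bounded. The function $\omega=-w'\circ F$ is nonnegative and nonincreasing. Since $F'(x)=\mathbb E[r(x-Y)]$, differentiating $G$ twice gives

$$G''(y')=\mathbb E[\Gamma(Y,y')],\qquad\Gamma(y,y')=\int\omega(x)\,r(x-y)\,r'(x-y')\,dx.$$

The kernel $\Gamma$ has two properties. First, integration by parts gives

$$\Gamma(y,y')+\Gamma(y',y)=-\int\omega'(x)\,r(x-y)\,r(x-y')\,dx\ge0.$$

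Second, $\Gamma(y,y')\ge0$ for $y\le y'$. To see this, let $x_0$ be a mode of $r(\cdot-y')$. Then $(\omega(x)-\omega(x_0))\,r'(x-y')\ge0$ for all $x$, and so

$$\Gamma(y,y')\ge-\omega(x_0)A'(y'-y),\qquad A(t)=\int r(x)r(x-t)\,dx.$$

The function $A$ is nonincreasing on $[0,\infty)$, as in [12]. Indeed, the sets $I_u=\{r>u\}$ are nested intervals, and $A(t)=\iint|I_u\cap(I_{u'}+t)|\,du\,du'$ has a nonincreasing integrand.

Now let $Y'$ be an independent copy of $Y$. Then

$$2\,\mathbb E[\psi(Y)G''(Y)]=\mathbb E[\psi(Y')\Gamma(Y,Y')+\psi(Y)\Gamma(Y',Y)].$$

When $Y\le Y'$, the integrand equals

$$(\psi(Y')-\psi(Y))\,\Gamma(Y,Y')+\psi(Y)\,(\Gamma(Y,Y')+\Gamma(Y',Y)),$$

which is nonnegative. The case $Y'\le Y$ is symmetric. ∎

To apply the lemma to (7), define

$$K_1(s)=\int_s^\infty L_1(t)\pi(t)\,dt,\qquad K_2(s)=\int_s^\infty(t-s)L_2(t)\pi(t)\,dt.$$

Orthogonality gives $K_1(0)=K_2(0)=K_2'(0)=0$. Hence $\mathbb E[\phi L_j]=\int_0^\infty K_j\phi^{(j)}$ for $j=1,2$ and every $\phi\in C^2$ whose derivatives grow at most polynomially.

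**Lemma 2.** *If $b>0$, then $K_2/\pi$ is nonnegative, nondecreasing and bounded, and $2bK_2\le K_1$.*

*Proof.* Put $q(s)=a+2bs$ and $M_j(s)=\int_0^\infty t^je^{-q(s)t-bt^2}dt$. For suitable constants $\kappa_j$,

$$L_1=\frac q{2b}+\kappa_0,\qquad L_2=\frac{q^2-2b}{4b^2}+\kappa_1q+\kappa_2.$$

Using $q\pi=-\pi'$ and $(q^2-2b)\pi=\pi''$, we obtain

$$\frac{K_1}\pi=\frac1{2b}+\kappa_0M_0,\qquad\frac{K_2}\pi=\frac1{4b^2}+\kappa_1M_0+\kappa_2M_1.$$

We have $M_j'=-2bM_{j+1}$, so $M_{j+1}/M_j$ is strictly decreasing by the Cauchy–Schwarz inequality. Consequently, a linear combination of $M_j$ and $M_{j+1}$ that vanishes at $0$ does not change sign on $(0,\infty)$.

The derivative $(K_2/\pi)'$ is such a combination. So $K_2/\pi$ is monotone, and it goes from $0$ at $s=0$ to $1/(4b^2)$ at infinity. The function $(K_1-2bK_2)/\pi$ is also such a combination. Its derivative at $0$ is $\xi>0$, so it is nonnegative. ∎

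**Proposition 2.** *Let $w$ be convex. Suppose that points are ranked by $c_0s+c_1s^2+R$, where $c_0>0$, $c_1\ge0$, and $R$ is unimodal and independent of $s$. Then the quantities in (7) satisfy:*

1. $\dot\xi<0$.
2. *If $b>0$, then* $bh\,\dot b\le(c_1/c_0)\,|\dot\xi|$.
3. *If $b=0$ and $c_1=0$, then* $\dot b<0$.

*In particular, if $c_1=0$, then $\dot\gamma=\xi^2\dot b+2b\xi\dot\xi<0$ for every $\gamma\ge0$.*

*Proof.* Put $y(s)=c_0s+c_1s^2$. In the notation of Lemma 1, $\mathbb E[W\mid s]=G(y(s))$. This function of $s$ is nonincreasing, has mean zero and tends to $w(1)<0$. Its covariance with $s$ is therefore negative, which proves claim 1.

For claim 2 we may add $\epsilon\zeta$ to $R$ and let $\epsilon\to0$ afterwards, by the continuity principle. Then

$$h\,\dot b=-\mathbb E\Big[\frac{K_2}\pi\,y'(s)^2\,G''(y(s))\Big]+2c_1\int_0^\infty K_2\,|G'(y(s))|\,ds.$$

By Lemma 2, $(K_2/\pi)y'^2$ is a nonnegative nondecreasing function of $y(s)$. So the first term is nonpositive by Lemma 1. Since $2bK_2\le K_1$ and $y'\ge c_0$, the second term is at most

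$$\frac{c_1}{bc_0}\int_0^\infty K_1\,|G'(y(s))|\,y'(s)\,ds=\frac{c_1}{bc_0}|\dot\xi|.$$

For claim 3, rescale so that $\xi=c_0=1$. Then $s$ is standard exponential and $L_2=s^2-4s+2$. Put $J(t)=\mathbb E[G(s+t)]$. After smoothing $R$ as above, Lemma 1 gives

$$J''(t)=\mathbb E[e^t\,\mathbb I\{s>t\}\,G''(s)]\ge0\qquad(t\ge0).$$

Convexity survives the limit $\epsilon\to0$, so $J$ is convex on $[0,\infty)$. Let $E_1,E_2$ be independent standard exponential variables. Since $se^{-s}$ and $s^2e^{-s}/2$ are the densities of sums of two and three such variables,

$$\mathbb E[WL_2]=2\,\mathbb E\big[J(E_1+E_2)-J(E_1)-J(E_2)+J(0)\big].$$

The integrand is nonnegative by convexity. It tends to $-w(1)>0$ as $E_1,E_2\to\infty$. Hence $\mathbb E[WL_2]>0$. ∎

So when the objective is linear in the slack, a convex weight always moves the slack toward an exponential law. The speed of this motion does not vanish at the boundary.

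## 4 Study on Linearly Constrained Spherical and Linear Problems

**Spherical Problem.** Let $f(x)=\|x\|^2$ and $\alpha>0$, so that the optimum $\alpha v$ has a positive Lagrange multiplier. Up to an affine map, this is any strictly convex quadratic function with a strictly active linear constraint.

Call a state *aligned* if $z_0=\nu=0$. In $\Theta$, this means that $m$ is a multiple of $v$ and $v$ is an eigenvector of $C$. The distance of $m$ from the boundary and the eigenvalues of $C$ are arbitrary. The initial state $m=e_1$, $C=I$ of [4] is aligned, and for $d=1$ every state is aligned.

**Theorem 1.** *Let $d\ge1$, $\alpha>0$ and $f(x)=\|x\|^2$, and let $w$ be convex. Then $T<\infty$ for all initial states in an open subset of $\Theta$ that contains every aligned state of $\Theta$.*

*Proof.* Extend the vector field to $\{b<0,\ a>0\}$ by its value at $b=0$. The extension is locally Lipschitz. We show that its solution from an aligned state reaches $b<0$. By continuous dependence, so do the solutions from all nearby states, and the theorem follows.

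Suppose instead that the solution stays in $\bar\Theta$. By Proposition 1 it exists for all $t\ge0$. Rotate $z$ so that initially $S=\operatorname{diag}(S_2,\dots,S_d)$. The reflections $z_i\mapsto-z_i$ commute with the flow, so the state stays aligned and $S$ stays diagonal. Hence

$$f-\alpha^2=2\alpha\xi\,\hat s+\xi^2\hat s^2+\sum_{i=2}^dS_i\zeta_i^2.$$

Gamma laws are self-decomposable, and so are sums of independent scaled copies of them. Every self-decomposable law is unimodal [17]. Thus Proposition 2 applies, with $R=\sum S_i\zeta_i^2$. In particular $\xi$ decreases from its initial value $\xi^0$.

Let $c=(c_0,\dots,c_d)$ be the vector $(2\alpha\xi,\xi^2,S_2,\dots,S_d)$ divided by the sum of its entries. It lies in the closed unit simplex. By (3),

$$\dot\xi/\xi=\mathbb E[W(\hat s-1)],\qquad\dot S_i/S_i=\mathbb E[W(\zeta_i^2-1)].\tag{8}$$

These rates and $\dot\gamma$ depend only on $(\gamma,c)$. By the continuity principle they are continuous for $\gamma\ge0$ and $c$ in the closed simplex. As in claim 1 of Proposition 2, $\dot\xi/\xi<0$ if $c_0+c_1>0$, and $\dot S_i/S_i<0$ if $c_i>0$. Also $\dot\xi/\xi=0$ if $c_0=c_1=0$.

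*Step 1: $\gamma$ is bounded.* If $\gamma\ge1$, then (6) gives $a<0$, so $\beta<0$. The scale-free quantity $b^2h$ is a positive continuous function of $\beta$. It tends to its Gaussian value $1/2$ as $\beta\to-\infty$. So $b^2h\ge\kappa$ for $\beta\le0$, for some $\kappa>0$. Whenever $\gamma\ge1$, claim 2 of Proposition 2 gives

$$\frac d{dt}\ln\gamma\le\frac{\dot b}b\le\frac{|\dot\xi|}{2\alpha\kappa}.$$

Since $\int_0^\infty|\dot\xi|\,dt\le\xi^0$, we conclude that $\gamma\le\bar\gamma:=\max(1,\gamma^0)\,e^{\xi^0/(2\alpha\kappa)}$.

*Step 2: $c_0$ stays away from zero, and $c_1\to0$.* By compactness, there is $\delta>0$ such that $\dot S_i/S_i\le-\delta$ whenever $\gamma\le\bar\gamma$ and $c_i\ge1/(2d)$. If $\max_iS_i/\xi\ge L$, then $c_0+c_1\le(2\alpha+\xi^0)/L$. For large $L$, each largest $S_i$ then has $c_i\ge1/(2d)$, while $\dot\xi/\xi>-\delta$ by uniform continuity. So $\max_iS_i/\xi$ decreases whenever it exceeds $L$, and it is bounded.

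It follows that $c_0\ge\underline c$ for some $\underline c>0$. By compactness again, $\dot\xi/\xi$ is at most a negative constant. Hence $\xi\to0$ and $c_1\le\xi/(2\alpha)\to0$.

*Step 3: contradiction.* By Proposition 2, $\dot\gamma<0$ on the compact set $\{\gamma\le\bar\gamma,\ c_0\ge\underline c,\ c_1=0\}$. The trajectory approaches this set. So $\dot\gamma$ is at most a negative constant for all large $t$, which contradicts $\gamma\ge0$. ∎

Slowing down does not help. A positive state-dependent learning rate, such as the normalized one of [4], only reparameterizes the orbit. Along the whole orbit $\xi\ge\xi^0e^{-KT}$, so $\mathbb E[f]$ stays away from its minimum.

The theorem also applies to the stochastic algorithm with a fixed population size and a small constant learning rate $\eta$. Its drift (1)–(2) is locally Lipschitz and its noise has locally bounded variance. By Doob's and Gronwall's inequalities, for each $t<T$ the iterate with index $\lfloor t/\eta\rfloor$ converges in probability to $\theta^t$ as $\eta\to0$. Therefore, for any $\delta>0$, the probability that $P_\theta(\mathrm X)$ falls below $\delta$ within $T/\eta$ iterations tends to one.

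**Continuation after the Blow-Up.** The distributions with $b=0$ form a family of their own, and they can be sampled without rejection. Put $\tilde z=z-z_0-s\nu$. The scores of this family are spanned by $s-\xi$, $\tilde z$, $(s-\xi)\tilde z$ and $\tilde z\tilde z^{\mathrm T}-S$. Its IGO flow is therefore

$$\begin{aligned}\dot\xi&=\mathbb E[W(s-\xi)],&\dot\nu&=\xi^{-2}\,\mathbb E[W(s-\xi)\tilde z],\\ \dot z_0&=\mathbb E[W\tilde z]-\xi\dot\nu,&\dot S&=\mathbb E[W(\tilde z\tilde z^{\mathrm T}-S)].\end{aligned}\tag{9}$$

**Theorem 2.** *Let $\alpha>0$ and $f(x)=\|x\|^2$; the weight $w$ need not be convex. The solution of (9) from any aligned state with $b=0$ exists for all time. It satisfies $S/(\alpha\xi)\to I$ and*

$$\lim_{t\to\infty}\frac1t\ln\big(\mathbb E[f]-\alpha^2\big)=\mathbb E\big[w(F_k(U))\,(U/k-1)\big]<0,$$

*where $k=(d+1)/2$ and $U$ has density $g_k$.*

*Proof.* By symmetry, (9) reduces to (8) with $\gamma=0$. These rates are bounded, so the solution is global. Step 2 above used only the boundedness of $\gamma$, so $\xi\to0$ and $c_1\to0$.

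Write $\hat s=(\zeta_0^2+\zeta_1^2)/2$ and $S_0=S_1=\alpha\xi$. Then $\dot S_i/S_i=\mathbb E[W(\zeta_i^2-1)]$ for all $i=0,\dots,d$. At $c_1=0$, points are ranked by $\sum_{i=0}^dS_i\zeta_i^2$.

Consider such a limiting state with $S_i>S_l\ge0$. Let $W^*$ be $W$ with $\zeta_i$ and $\zeta_l$ exchanged. Then

$$\mathbb E[W(\zeta_i^2-\zeta_l^2)]=\tfrac12\,\mathbb E[(W-W^*)(\zeta_i^2-\zeta_l^2)]<0.$$

The integrand is nonpositive because the two ranking values differ by $(S_i-S_l)(\zeta_i^2-\zeta_l^2)$. The inequality is strict because, with positive probability, these values lie on opposite sides of a point where $w\circ F$ has negative derivative.

Fix $\delta>0$. By compactness, for large $t$ the function $\ln(\max_iS_i/\min_iS_i)$ decreases at a rate bounded away from zero whenever it exceeds $\delta$. So it tends to zero. All rates in (8) then converge to their value at equal $S_i$, which is the stated limit. Finally, $\mathbb E[f]-\alpha^2=2\alpha\xi+2\xi^2+\sum_{i\ge2}S_i$. ∎

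The limit is exactly the rate of the Gaussian IGO flow started at $\mathcal N(0,I)$ on the unconstrained sphere in $\mathbb R^{d+1}$. In this sense, the active constraint costs one dimension.

**Linear Problem.** Blow-up does not depend on symmetry. On the problem of [5, 7], it occurs whenever the objective is positively correlated with the slack.

**Theorem 3.** *Let $f(x)=\langle n,x\rangle$, and let $w$ be convex and not affine. Then $T<\infty$ for every initial state with $\langle n,Cv\rangle>0$.*

*Proof.* By (4), $f=\text{const}+\tau s+\rho\zeta$ with $\zeta$ independent of $s$, where $\tau=\langle n,Cv\rangle/C_{11}$ and $\rho\ge0$. While $\tau>0$, Proposition 2 gives $\dot\gamma<0$, so $\gamma\le\gamma^0$.

If $n$ is parallel to $v$, then $\rho=0$ and $\tau$ is constant. In this case $\dot\gamma$ is a negative continuous function of $\gamma\in[0,\gamma^0]$, so $T<\infty$.

Otherwise $\rho>0$, and points are ranked by $\chi\hat s+\zeta$, where $\chi=\tau\xi/\rho$. Here $\tau$ and $\rho^2$ are the slope and the residual variance of the regression of $f$ on $s$. Differentiating the normal equations with (3) gives

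$$\dot\tau\operatorname{Var}[s]=\rho\,\mathbb E[W\zeta(s-\xi)],\qquad2\dot\rho/\rho=\mathbb E[W(\zeta^2-1)].$$

Take $Y=\chi\hat s$ and $R=\zeta$ in the definition of $G$. Gaussian integration by parts yields

$$\frac{\dot\chi}\chi=\frac{\operatorname{Cov}(G'(\chi\hat s),\hat s)}{\chi\operatorname{Var}[\hat s]}-\frac12\,\mathbb E[G''(\chi\hat s)]+\mathbb E[W(\hat s-1)].$$

The function $G''(y)=\int w(F(x))\varphi''(x-y)\,dx$ is bounded and jointly continuous in $(\gamma,\chi,y)$. So, as $\chi\downarrow0$, the right-hand side converges uniformly in $\gamma\le\gamma^0$ to

$$\tfrac12G''(0)\big|_{\chi=0}=\tfrac14\int w''(\Phi(x))\,\varphi(x)^3\,dx>0.$$

This is the familiar growth of the standard deviation on an unconstrained linear function [2, 16]. Hence $\chi\ge\underline\chi$ for some $\underline\chi>0$ throughout the lifetime.

Ranking by $\hat s+\zeta/\chi$ shows that $\dot\gamma$ is continuous on the compact set $0\le\gamma\le\gamma^0$, $\underline\chi\le\chi\le\infty$. It is negative there by Proposition 2. Thus $T<\infty$. ∎

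## 5 Study on General Weights and Constraints

We now drop the convexity of $w$ and allow several curved constraints. Let $f(x)=\|x\|^2$ and $\mathrm X=\bigcap_i\{\Psi_i\ge0\}$, for finitely many concave $C^2$ functions $\Psi_i$ on $\mathbb R^d$. Assume that exactly $j\ge1$ constraints are active at the optimum $x^*$, with linearly independent gradients and positive multipliers.

We start at $m=0$, $C=\epsilon^2I$. This state is well adapted: $C$ is proportional to the inverse Hessian, and $\bar P_\theta\propto e^{-f/(2\epsilon^2)}$ concentrates at $x^*$ as $\epsilon\to0$.

Put $k=(d+j)/2$, let $U$ have density $g_k$, and define

$$\Lambda_k(w)=\mathbb E[w(F_k(U))\,\ell(U)],\qquad\ell(u)=1-\frac{2u}k+\frac{u^2}{k(k+1)}.$$

The polynomial $\ell(U)$ is orthogonal to $1$ and $U$.

**Theorem 4.** *Under these assumptions, the following hold as $\epsilon\to0$.*

1. *If $\Lambda_k(w)>0$, then $T=O(\epsilon^2)$, and $\|C\|\to\infty$ as $t\uparrow T$.*
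2. *If $\Lambda_k(w)<0$ and $j=1$, then $T$ stays bounded away from zero.*

*Proof.* Write $x^*=\sum_{i\le j}\kappa_i\nabla\Psi_i(x^*)$ with $\kappa_i>0$. Introduce coordinates $(s,z)\in\mathbb R^j\times\mathbb R^{d-j}$ by

$$x=x^*+\epsilon^2As+\epsilon Zz.$$

The columns of $Z$ are an orthonormal basis of the orthogonal complement of the active gradients. The columns of $A$ lie in the span of these gradients and satisfy $\kappa_i\langle\nabla\Psi_i(x^*),As\rangle=s_i$. Then

$$\frac{f(x)-f(x^*)}{2\epsilon^2}=\sum_is_i+\tfrac12\|z\|^2+\tfrac12\epsilon^2\|As\|^2.$$

This is both the ranking function and the initial $Q$. By concavity, the feasible set lies in $\{s\ge0\}$. By Taylor's formula, its indicator converges almost everywhere to that of

$$\mathrm X_0=\{s_i\ge\tfrac12z^{\mathrm T}H_iz,\ i\le j\},\qquad H_i=-\kappa_iZ^{\mathrm T}\nabla^2\Psi_i(x^*)Z.$$

Parameterize $Q$ as in (4), with $as+bs^2$ replaced by $\langle a,s\rangle+s^{\mathrm T}Bs$ and with $\nu$ a matrix. Gaussians correspond to positive definite $B$, and their covariance in the $s$ coordinates is $(2B)^{-1}$. The initial state is within $O(\epsilon^2)$ of the point $\theta_*$ given by

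$$a=(1,\dots,1),\qquad B=0,\qquad z_0=0,\qquad\nu=0,\qquad S=I.$$

For parameters near $\theta_*$ with $B$ positive semidefinite, $Q\ge c(\|s\|+\|z\|)-c'$ on $\{s\ge0\}$. By the continuity principle, the vector field is jointly continuous in $(\theta,\epsilon)$ at $(\theta_*,0)$.

We compute $\dot B$ at that point. The dilation $(s,z)\mapsto(ts,\sqrt t\,z)$ preserves $\mathrm X_0$. It multiplies volume by $t^k$ and $U=\sum s_i+\frac12\|z\|^2$ by $t$. Hence $U$ has density $g_k$ and is independent of $(s/U,z/\sqrt U)$.

Let $\tilde W$ be $W=w(F_k(U))$ minus its projection onto $\operatorname{span}(1,U)$. By the symmetry $z\mapsto-z$,

$$\Pi\tilde W=\text{const}+\phi_1+s^{\mathrm T}Ds,$$

where $\phi_1$ is a linear form in $s$ plus a quadratic form in $z$. Since $U$ has no term quadratic in $s$, and $\nu=0$, equation (3) gives $\dot B=-D$.

By independence, $\mathbb E[\tilde W\phi_1]=\mathbb E[\tilde WU]\,\mathbb E[\phi_1/U]=0$. Also $\mathbb E[\tilde WU^2]=\Lambda_k(w)\,\mathbb E[U^2]$, so independence gives $\mathbb E[\tilde Wss^{\mathrm T}]=\Lambda_k(w)\,\Sigma$, where $\Sigma=\mathbb E[ss^{\mathrm T}]$ is positive definite. Therefore

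$$\mathbb E[(\Pi\tilde W)^2]=\mathbb E[\tilde W\,\Pi\tilde W]=\Lambda_k(w)\operatorname{Tr}(D\Sigma).$$

If $\Lambda_k(w)\ne0$, then $\mathbb E[\tilde Ws_1^2]\ne0$, so the left-hand side is positive. Thus $\operatorname{Tr}(\dot B\Sigma)$ is nonzero and has the sign opposite to $\Lambda_k(w)$.

Fix this matrix $\Sigma$. Choose a neighborhood of $\theta_*$ in which, for small $\epsilon$, the velocity is bounded and $\operatorname{Tr}(\dot B\Sigma)$ keeps its sign and stays away from zero. There is $t_0>0$, independent of $\epsilon$, such that the solution stays in this neighborhood for $t<\min(t_0,T)$.

If $\Lambda_k(w)>0$, the positive quantity $\operatorname{Tr}(B\Sigma)$ starts at $O(\epsilon^2)$ and decreases at a rate bounded away from zero. So $T=O(\epsilon^2)$, and $B$ becomes singular at time $T$. If $\Lambda_k(w)<0$ and $j=1$, the scalar $B$ increases, so $T\ge t_0$. ∎

The criterion does not involve the curvature of the constraints or the size of the multipliers. Its sign is easy to determine.

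**Proposition 3.** *We have*

$$\Lambda_k(w)=\int_0^1\big(-w'(q)\big)\,g_{k+1}(u_q)\Big(1-\frac{u_q}{k+1}\Big)\,dq,\qquad u_q=F_k^{-1}(q).\tag{10}$$

*Moreover, $\Lambda_k(w)>0$ for every convex $w$.*

*Proof.* We have $\ell g_k=g_k-2g_{k+1}+g_{k+2}$ and $F_k-F_{k+1}=g_{k+1}$. Hence

$$\int_0^u\ell g_k=g_{k+1}(u)-g_{k+2}(u)=g_{k+1}(u)\Big(1-\frac u{k+1}\Big),$$

and integration by parts gives (10).

For the second claim, write $U=s+R$, where $s$ is standard exponential and $R$ is an independent Gamma variable of shape $k-1$, with $R=0$ if $k=1$. Then $\mathbb E[L_2(s)\mid U]=2\ell(U)$. So $2\Lambda_k(w)=\mathbb E[WL_2]$, which is positive by claim 3 of Proposition 2. ∎

The last factor in (10) changes sign at

$$q^*=F_k(k+1)=\Pr[\chi^2_{d+j}\le d+j+2].$$

Suppose that equal weights are given to the best $\lfloor q\lambda\rfloor$ of $\lambda$ samples. In (2), $-w'$ is then proportional to a Beta density that concentrates at $q$ as $\lambda\to\infty$. For large $\lambda$, therefore, $\Lambda_k(w)$ is positive if $q<q^*$ and negative if $q>q^*$.

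With one active constraint, $q^*=1-e^{-2}\approx0.86$ for $d=1$, and $q^*\approx0.71$ for $d=10$. The threshold tends to $1/2$ as $d\to\infty$. It always exceeds $1/2$, because the median of a Gamma law is below its mean. All the customary ratios $q\le1/2$ thus lie on the blow-up side.

## 6 Summary and Discussion

With convex rank weights, the natural gradient flow of the truncated Gaussian family ends in finite time on the spherical problem with a strictly active constraint, from all aligned and nearly aligned states. For non-affine convex weights it does so on the linear problem whenever $\langle n,Cv\rangle>0$. The search distribution remains regular throughout. It reaches a law with exponential slack, which no pair $(m,C)$ represents. The local criterion shows that the same obstruction appears with several curved constraints and with ordinary truncation selection. For aligned states on the sphere, passing to the exponential–Gaussian family restores linear convergence.

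The results have three limits. First, for $d\ge2$ we have not proved blow-up on the sphere from every initial state, and Theorem 2 concerns aligned states only. Second, the case $\alpha=0$ analyzed in [4] is not covered by Theorem 1, because the term linear in the slack is then absent. Our results therefore suggest a mechanism for the experiment reported there, but do not settle that case. Third, claim 2 of Theorem 4 excludes only immediate blow-up. Whether some weight with $\Lambda_k(w)<0$ gives global convergence within the Gaussian family remains open.

## References

1. Akimoto, Y.: Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In: Genetic and Evolutionary Computation Conference, pp. 1293–1300 (2012)
2. Akimoto, Y., Auger, A., Hansen, N.: Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic C²-composite functions. In: PPSN XII, pp. 42–51 (2012)
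3. Akimoto, Y., Auger, A., Hansen, N.: An ODE method to prove the geometric convergence of adaptive stochastic algorithms. Stochastic Processes and their Applications 145, 269–307 (2022)
4. Akimoto, Y., Shirakawa, S.: Natural gradient approach for linearly constrained continuous optimization. In: PPSN XIII. LNCS, vol. 8672, pp. 252–261 (2014)
5. Arnold, D.V.: On the behaviour of the (1,λ)-ES for a simple constrained problem. In: Foundations of Genetic Algorithms, pp. 15–24 (2011)
6. Beyer, H.-G.: Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. Evolutionary Computation 22(4), 679–709 (2014)
7. Chotard, A., Auger, A., Hansen, N.: Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. arXiv:1510.04409 (2015)
8. del Castillo, J.: The singly truncated normal distribution: a non-steep exponential family. Annals of the Institute of Statistical Mathematics 46, 57–66 (1994)
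9. del Castillo, J., Puig, P.: The best test of exponentiality against singly truncated normal alternatives. Journal of the American Statistical Association 94, 529–532 (1999)
10. Glasmachers, T.: Convergence of the IGO-flow of isotropic Gaussian distributions on convex quadratic problems. In: PPSN XII, pp. 1–10 (2012)
11. Hansen, N., Ostermeier, A.: Completely derandomized self-adaptation in evolution strategies. Evolutionary Computation 9(2), 159–195 (2001)
12. Hodges, J.L., Lehmann, E.L.: Matching in paired comparisons. Annals of Mathematical Statistics 25, 787–791 (1954)
13. Ibragimov, I.A.: On the composition of unimodal distributions. Theory of Probability and its Applications 1, 255–260 (1956)
14. Kimura, R., Akimoto, Y.: Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523 (2026)
15. Levine, M., Richards, D., Su, J.: Non-steepness and maximum likelihood estimation properties of the truncated multivariate normal distributions. arXiv:2303.10287 (2023)
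16. Ollivier, Y., Arnold, L., Auger, A., Hansen, N.: Information-geometric optimization algorithms: a unifying picture via invariance principles. Journal of Machine Learning Research 18(18), 1–65 (2017)
17. Yamazato, M.: Unimodality of infinitely divisible distribution functions of class L. Annals of Probability 6, 523–531 (1978)
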